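# The optimal Kantorovich and Smale constants for the BFGS algorithm under Frobenius-norm assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton's method converges under Kantorovich's condition $L\beta\le 1/2$ and under Smale's condition $\alpha\le 3-2\sqrt2$. Beyond these constants a solution need not exist. We prove that the BFGS algorithm with unit steps, started from a positive definite exact Hessian, converges under the same two inequalities in every dimension. Derivatives of order three and higher are measured in the Frobenius norm induced by the initial matrix. Existence of the solution is a conclusion. The error decreases at a universal linear rate even in the case of equality, when the Hessian at the solution may be singular. Under strict inequality the convergence is superlinear, with an explicit bound independent of the dimension. Both results follow from one sharp theorem, which also allows a moderate error in the initial matrix.

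*Keywords:* BFGS, Quasi-Newton, Kantorovich theorem, Smale's α-theory, Unconstrained optimization

## 1. Introduction

Two theories guarantee convergence of Newton's method without knowledge of a solution. Let $\beta$ be the length of the first step. Kantorovich's theorem (see [2]) requires $L\beta\le1/2$, where $L$ is a Lipschitz constant of the normalized Jacobian. Smale's theory [3] uses only derivatives at the initial point, and in the form due to Wang and Han [4] it requires $\alpha\le3-2\sqrt2$. Both constants are exactly the ones needed for a solution to exist.

The BFGS algorithm for minimizing a function $f$ replaces the Hessian by a matrix which is updated from gradients. Its classical local theory [5] assumes that the initial point is sufficiently close to a minimizer. Lui and Nataj [1] gave a Kantorovich-type theorem for it, with small constants which decrease as the dimension grows. They asked whether Smale's theory extends to BFGS and to Broyden's method. Earlier, Dennis [6] had proved a Kantorovich-type theorem for Broyden's method, and Yakoubsohn [7] an α-theorem for secant-type methods.

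Explicit superlinear rates for BFGS are also known. Rodomanov and Nesterov [8] treat strongly convex functions when the initial gradient is small enough. Jin and Mokhtari [9] obtain a dimension-free rate of the form $(1/k)^{k/2}$ near a given minimizer. Global bounds such as [10] assume convexity and use a line search. To our knowledge, no existing result takes the basic algorithm up to the threshold for existence of a solution.

This paper does so. We prove that BFGS converges if
$$\delta+\gamma\beta+\sqrt{2L\beta}\le1 ,$$
where $\delta\le(1-\gamma\beta)/3$ bounds the error of the initial matrix and $L/(1-\gamma t)^3$ bounds the third derivative of $f$ at distance $t$ from the initial point. With $\delta=0$, the choices $\gamma=0$ and $L=2\gamma$ give the constants of Kantorovich and Smale. For $\gamma=0$ the inequality is the classical one for the chord method [11].

Both bounds are taken in the Frobenius norm. Newton's theorems, and the Lipschitz conditions in [1,8,9], use the smaller operator norm, so our hypotheses do not contain theirs. The constants remain optimal in the Frobenius norm. That norm is also the easier one to verify: it is a sum of squares, while the operator norm of a symmetric third-order tensor is NP-hard to compute [12]. A Frobenius version of Smale's invariant was used by Lairez [13].

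The usual bounded deterioration estimates cannot reach the threshold, because they degenerate as the Hessian becomes singular. Following an idea of [1], we use a norm which changes with the iteration, but we let the BFGS matrix define it. Two facts then do the work. First, a part of the matrix error can either be spent on the current update or be kept for later, and the two shares add in squares. Second, the symmetry of the third derivative prevents a new error of maximal size from lining up with the part that was kept. These facts reduce the problem to finding an invariant region in the plane.

The rest of this section fixes notation and proves three lemmas. Section 2 treats one variable and shows that the condition is necessary. Section 3 contains the convergence theorems, with the elementary calculations in an appendix. Section 4 deduces the theorems of Kantorovich and Smale type, and Section 5 lists open problems.

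Throughout, $\Omega\subset\mathbb R^N$ is open, $f\in C^3(\Omega)$ and $F=\nabla f$. Given $x_0\in\Omega$ and a symmetric positive definite (SPD) matrix $A_0$, the BFGS algorithm is
$$s_n=-A_n^{-1}F(x_n),\qquad x_{n+1}=x_n+s_n,\qquad y_n=F(x_{n+1})-F(x_n),$$
$$A_{n+1}=A_n+\frac{y_ny_n^T}{y_n^Ts_n}-\frac{A_ns_ns_n^TA_n}{s_n^TA_ns_n}.$$
If $F(x_n)=0$, it stops and we set $x_j=x_n$ for $j>n$.

The algorithm is invariant under linear changes of variables, so **we use coordinates in which $A_0=I$**. In these coordinates $\|\cdot\|$ is the Euclidean norm, $B_r(x_0)$ is an open ball, and $\|T\|_F^2$ is the sum of the squares of all entries of a matrix or tensor $T$. Contraction with a vector is written $T[z]$, and $\|T[z]\|_F\le\|T\|_F\|z\|$. Finally,
$$\|x\|_A=(x^TAx)^{1/2},\qquad J(x,x')=\int_0^1F'(x+\theta(x'-x))\,d\theta .$$

The first lemma is a form of the Hermite–Genocchi formula.

**Lemma 1.1.** *Let $\|p_i-x_0\|\le t_i$ and $v_i=1-\gamma t_i>0$ for $i=0,1,2$, where $\gamma\ge0$. Suppose that the convex hull of the $p_i$ lies in $\Omega$ and that $\|F''(x)\|_F\le L(1-\gamma\|x-x_0\|)^{-3}$ on it. Then there is a symmetric tensor $T$ with*
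$$J(p_1,p_2)-J(p_0,p_1)=T[p_2-p_0],\qquad \|T\|_F\le\frac{L}{2v_0v_1v_2}.$$

**Proof.** Let $T=\iint F''(\sum\theta_ip_i)\,d\theta_0\,d\theta_2$, the integral being over $\theta_i\ge0$, $\sum\theta_i=1$. Integrating first along the lines $\theta_1=\text{const}$ gives the identity. Also
$$\|T\|_F\le L\iint\Big(\sum\theta_iv_i\Big)^{-3}d\theta_0\,d\theta_2=\frac L{2v_0v_1v_2}.\qquad\square$$

The second lemma splits the matrix error into a spent part $a$ and a kept part $E$. It starts from the product form of the update [14].

**Lemma 1.2.** *Let $A$ be SPD and $J$ symmetric, with $\varepsilon=\|I-A^{-1/2}JA^{-1/2}\|_F<1$. Let $s=-A^{-1}g\ne0$, $\lambda=\|s\|_A$ and $y=Js$, and suppose $g+y\ne0$. Let $A_+$ be the BFGS update and $s_+=-A_+^{-1}(g+y)$. Then there are $a\in(0,\varepsilon]$ and $q\in[0,1-\sqrt{1-\varepsilon^2}\,]$ with the following properties.*

*(i) $A_+\succeq(1-a)A$ and $\|s_+\|_{A_+}\le a\lambda/\sqrt{1-a}$.*

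*(ii) In a suitable $A_+$-orthonormal basis, the bilinear form $J$ has matrix $I-\operatorname{diag}(0,E)$ and $s+s_+$ has coordinates $z_1(1,z)$, where*
$$\|E\|_F^2\le\frac{\varepsilon^2-a^2}{1-a^2},\qquad\|z\|^2=q,\qquad z_1^2\Big(1+\frac qa\Big)\le\frac{\lambda^2}{1-a}.$$

**Proof.** Choose coordinates in which $A=I$ and $s=-g=\lambda(1,0)$. Then
$$J=\begin{pmatrix}\rho&b^T\\ b&I-M\end{pmatrix},\qquad A_+=\begin{pmatrix}\rho&b^T\\ b&I+bb^T/\rho\end{pmatrix}=WW^T,\qquad W=\begin{pmatrix}\sqrt\rho&0\\ b/\sqrt\rho&I\end{pmatrix},$$
with $\rho\ge1-\varepsilon>0$. Put $\mu=1-\rho$, $q=\|b\|^2/\rho$ and $\ell^2=\mu^2+\|b\|^2$. Then $\|g+y\|=\ell\lambda$, $0<\ell<1$, and
$$\varepsilon^2=\mu^2+2\|b\|^2+\|M\|_F^2 .$$

Let $a$ be the least number in $[\ell,1)$ such that
$$(1-a)(1+q/a)\le\rho .\tag{1.1}$$
Taking a Schur complement shows that (1.1) is equivalent to $A_+\succeq(1-a)I$. Since $\ell\le a$, (i) follows.

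In the coordinates $W^Tx$, the form $J$ has matrix $I-\operatorname{diag}(0,E)$ with $E=M+bb^T/\rho$. The vector $s+s_+=-A_+^{-1}g$ has coordinates $\lambda\rho^{-1/2}(1,-b/\sqrt\rho)$. Together with (1.1), this proves the assertions about $z$ and $z_1$.

Put $\nu=q/a$. We claim that
$$a^2+\nu^2(1-a^2)\le\mu^2+2\|b\|^2 .\tag{1.2}$$
If (1.1) is an equality, then $\mu=a-\nu(1-a)$ and $\|b\|^2=a\nu(1-a)(1+\nu)$, and (1.2) is an identity. Otherwise $a=\ell$. The Cauchy–Schwarz inequality then gives $\|b\|\sqrt{1-a^2}+\mu a\le a$, that is, $\|b\|\sqrt{1-a^2}\le a\rho$. Hence $\nu^2(1-a^2)\le\|b\|^2$, which is (1.2).

Thus $\|M\|_F^2+\nu^2(1-a^2)\le\varepsilon^2-a^2$, and in particular $a\le\varepsilon$. Let $e^2=(\varepsilon^2-a^2)/(1-a^2)$. Then $\nu\le e$, and $\|E\|_F\le\|M\|_F+a\nu\le e$ by Cauchy–Schwarz. Finally $q\le ae$ and $1-\varepsilon^2=(1-a^2)(1-e^2)\le(1-ae)^2$. $\square$

The third lemma uses the symmetry of the third derivative. What matters is that the weight $C$ exceeds one.

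**Lemma 1.3.** *Let $T$ be a symmetric third-order tensor and $D=T[(1,z)]$, where $\|z\|^2=q$. Partition $D$ after its first row and column. Suppose that either*

*(i) $c=4/9$, $C=17/7$ and $q\le0.105$, or*

*(ii) $4/9\le c\le5/8$, $C=1/c$ and $q\le2/9$.*

*Then $D_{11}^2+2\|D_{21}\|^2+C\|D_{22}\|_F^2\le(1+q/c)\|T\|_F^2$.*

**Proof.** Let $T_0,T_1,T_2,T_3$ be the Frobenius norms of the arrays $T_{111}$, $(T_{11i})$, $(T_{1ij})$, $(T_{ijk})$, where $i,j,k\ge2$. By symmetry,
$$\|T\|_F^2=T_0^2+3T_1^2+3T_2^2+T_3^2 .$$
The left side of the assertion is at most
$$(T_0+\sqrt q\,T_1)^2+2(T_1+\sqrt q\,T_2)^2+C(T_2+\sqrt q\,T_3)^2 .$$
The case $q=0$ is clear, since $C\le3$. Let $q>0$ and $\nu=q/c$. It suffices that the symmetric tridiagonal matrix with diagonal
$$\nu,\qquad1+3\nu-q,\qquad3+3\nu-2q-C,\qquad1+\nu-Cq$$
and off-diagonal $-\sqrt q,\,-2\sqrt q,\,-C\sqrt q$ be positive semidefinite. Eliminating the first, fourth and second variables, all with positive pivots, leaves the condition
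$$3+3\nu-2q-C-\frac{C^2q}{1+\nu-Cq}\ \ge\ \frac{4q}{1-c+3\nu-q}.\tag{1.3}$$

In case (i), $1+\nu-Cq\ge0.98$, so the left side is at least $4/7-1.27q>0.43$. The right side is $4q/(5/9+5.75q)<0.37$.

In case (ii), $\nu\le1/2$. The left side equals $3-1/c+\nu(3-1/c-2c)\ge2.93-1/c$, and the right side is at most $4c/(5-3c)$. The difference of these bounds is concave in $c$, and it is positive at $c=4/9$ and $c=5/8$. $\square$

## 2. Secant method

When $N=1$, BFGS is the secant method. The following calculation with the standard majorant function shows the best that can be expected in general. Let $\beta,L>0$, $\gamma\ge0$ and $0\le\delta<1$. Define
$$r=\frac{2\beta}{1+\gamma\beta-\delta},\qquad\tau(t)=\frac t{1-\gamma t},\qquad\varphi(t)=-\beta+(1-\delta)t-\frac{Lt^2}{2(1-\gamma t)}\qquad(\gamma t<1).\tag{2.1}$$
Thus $\varphi(0)=-\beta$, $\varphi'(0)=1-\delta$ and $\varphi''(t)=-L(1-\gamma t)^{-3}$.

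**Theorem 2.1.** *The function $\varphi$ has a zero if and only if $\delta+\gamma\beta+\sqrt{2L\beta}\le1$. In the case of equality its only zero is $r$, and this zero is double. The secant iterates with $x_0=0$ and $A_0=1$ then converge linearly, with limiting ratio $(\sqrt5-1)/2$.*

**Proof.** There is no zero with $t\le0$. With $\tau=\tau(t)$,
$$\frac{\varphi(t)}{1-\gamma t}=-\beta+(1-\delta-\gamma\beta)\tau-\frac L2\tau^2 .$$
This proves the first assertion. In the case of equality the right side is $-\frac L2(\tau(r)-\tau)^2$.

A function is affine in $t$ exactly when its quotient by $1-\gamma t$ is affine in $\tau$. So the $\tau(x_n)$ are secant iterates for this quadratic. The errors $u_n=\tau(r)-\tau(x_n)$ are positive for $n=0,1$, since $x_1=\beta<r$, and they satisfy $1/u_{n+1}=1/u_n+1/u_{n-1}$. $\square$

The same ratio is familiar from Broyden's method at singular roots [15]. Adding $\frac12\sum_{i\ge2}x_i^2$ to a primitive of $\varphi(x_1)$ gives the same example in any dimension.

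## 3. BFGS algorithm

We now show that the condition of Theorem 2.1 is sufficient for every $N$.

**Theorem 3.1.** *Let $\beta,L>0$, $\gamma\ge0$ and $0\le\delta\le(1-\gamma\beta)/3$ satisfy*
$$\delta+\gamma\beta+\sqrt{2L\beta}\le1.\tag{3.1}$$
*With $r$ as in (2.1), suppose that $\overline{B_r(x_0)}\subset\Omega$ and*
$$\|F(x_0)\|\le\beta,\qquad\|I-F'(x_0)\|_F\le\delta,\qquad\|F''(x)\|_F\le\frac L{(1-\gamma\|x-x_0\|)^3}\quad\text{on }\overline{B_r(x_0)} .$$
*Then the BFGS iteration with $A_0=I$ is well defined, its matrices are SPD, and $\sum\|s_n\|\le r$. It converges to a zero $x^*$ of $F$, which is the only zero of $F$ and the only minimizer of $f$ in $\overline{B_r(x_0)}$. Moreover,*
$$\|x_n-x^*\|\le3\beta\,(4/5)^n,\qquad n\ge0 .$$

The proof follows a pair $(d,h)$, where $d$ is a scaled matrix error and $h$ is a scaled step length. The pair stays in $\mathcal R=\mathcal R_1\cup\mathcal R_2$, where, with $d,h\ge0$,
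$$\mathcal R_1=\{\sqrt d+\sqrt h\le1,\ d\le\tfrac49,\ h\le\tfrac14\},\qquad\mathcal R_2=\{d+\tfrac53h\le\tfrac58\}.$$
Decreasing $d$ or $h$ preserves membership of $\mathcal R$. By Cauchy–Schwarz, every point of $\mathcal R$ satisfies
$$\sqrt d+\sqrt h\le1,\qquad d\le\tfrac58 .\tag{3.2}$$
For $C>1$ and $e,u\ge0$ define
$$\Psi_C(e,u)=\max_{0\le p\le u/\sqrt C}\big(u^2-Cp^2+(e+p)^2\big)^{1/2}.$$
This function is homogeneous of degree one and nondecreasing in $e$ and $u$. The following lemma is proved in Section 3.1.

**Lemma 3.2.** *Let $0<a\le d<1$ and $h>0$. Put $u=h/(1-a)^2$ and $e=\sqrt{(d^2-a^2)/(1-a^2)}$. Then $(\Psi_C(\xi e,u),\,au)\in\mathcal R$ in each of these cases:*

*(i) $(d,h)\in\mathcal R_1$, $C=17/7$, $\xi=1$;*

*(ii) $(d,h)\in\mathcal R_2$, $a\le4/9$, $C=9/4$, $\xi=1$;*

*(iii) $(d,h)\in\mathcal R_2$, $a>4/9$, $C=1/a$, $\xi=1.01$.*

**Proof of Theorem 3.1.** Increasing $L$ changes neither $r$ nor the iteration, so we may assume equality in (3.1). Put
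$$J_n=J(x_n,x_{n+1}),\qquad\lambda_n=\|s_n\|_{A_n},\qquad\varepsilon_n=\|I-A_n^{-1/2}J_nA_n^{-1/2}\|_F .$$
Let $a_n$ be the number supplied by Lemma 1.2 at step $n$. Starting from $K_0=1$, $\sigma_0=\beta$ and $t_0=0$, define
$$K_{n+1}=\frac{K_n}{1-a_n},\qquad\sigma_{n+1}=\frac{a_n\sigma_n}{1-a_n},\qquad t_{n+1}=t_n+\sigma_n .$$
Also let $v_n=1-\gamma t_n$, $w_n=v_{n+1}/v_n$, and
$$d_n=\frac{\varepsilon_n}{w_n},\qquad h_n=\frac{LK_n\sigma_n}{2v_nv_{n+1}^2},\qquad S_n=\frac{\tau(t_{n+1})-\tau(t_n)}{\sqrt{h_n}}=\frac{\sigma_n}{v_nv_{n+1}\sqrt{h_n}} .$$

**Claim.** *As long as $F(x_n)\ne0$,*

*(i) $A_n\succeq I/K_n$ and $\sqrt{K_n}\,\lambda_n\le\sigma_n$, so that $\|s_n\|\le\sigma_n$;*

*(ii) $v_{n+1}>0$, $\tau(t_n)+S_n\le\tau(r)$ and $t_{n+1}<r$;*

*(iii) $(d_n,h_n)\in\mathcal R$.*

Consider $n=0$. Statement (i) is clear. Equality in (3.1) gives $\sqrt{h_0}=(1-\delta/v_1)/2\in[\frac13,\frac12]$ and $S_0=\tau(r)$, so (ii) holds. Lemma 1.1 for the points $x_0,x_0,x_1$ gives
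$$d_0\le\delta/v_1+h_0=(1-\sqrt{h_0})^2\le4/9 .$$
Hence $(d_0,h_0)\in\mathcal R_1$.

Assume the Claim up to index $n$, and let $F(x_{n+1})\ne0$. Since $\varepsilon_n\le d_n\le5/8$, Lemma 1.2 applies, and its first part gives (i) for $n+1$. Put $a=a_n/w_n\le d_n$. The definitions give
$$w_{n+1}=\frac{1-a}{1-a_n}>0,\qquad h_{n+1}=\frac{a\,h_n}{(1-a)^2},\qquad S_{n+1}=\sqrt a\,S_n .\tag{3.3}$$
By (3.2), $\sqrt{h_n}+\sqrt a\le1$. Therefore $h_{n+1}<1$ and
$$\tau(t_{n+1})+S_{n+1}=\tau(t_n)+(\sqrt{h_n}+\sqrt a)S_n\le\tau(t_n)+S_n .\tag{3.4}$$
This proves (ii) for $n+1$. In particular, $x_{n+2}\in B_r(x_0)$.

To prove (iii), use the $A_{n+1}$-orthonormal basis of Lemma 1.2(ii). Passing to this basis multiplies the Frobenius norm of a third-order tensor by at most $K_{n+1}^{3/2}$. By Lemma 1.1, the form $J_{n+1}-J_n$ has matrix
$$D=z_1T[(1,z)],\qquad\|T\|_F\le\frac{LK_{n+1}^{3/2}}{2v_nv_{n+1}v_{n+2}} .$$

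Apply Lemma 3.2 to $(d_n,h_n)$ and $a$, and let $u,e,C,\xi$ be as in that lemma. In its case (i), $q\le1-\sqrt{65}/9<0.105$. In its other cases, $q\le1-\sqrt{39}/8<2/9$. Hence Lemma 1.3 applies with this $C$ and with $c=\max\{a,4/9\}\ge a_n$. It gives
$$\big(D_{11}^2+2\|D_{21}\|^2+C\|D_{22}\|_F^2\big)^{1/2}\le\frac{\lambda_n\|T\|_F}{\sqrt{1-a_n}}\le\frac{LK_n\sigma_n}{2(1-a_n)^2v_nv_{n+1}v_{n+2}}=w_{n+1}u .\tag{3.5}$$

Next put $\chi(x)=x^2(1-x)/(1+x)$. By Lemma 1.2 and (3.3),
$$\frac{\|E\|_F^2}{w_{n+1}^2}\le\frac{\varepsilon_n^2-a_n^2}{(1-a_n^2)w_{n+1}^2}=e^2\,\frac{\chi(a_n)}{\chi(a)}\le\xi^2e^2 .\tag{3.6}$$
For the last inequality, recall that $a_n\le a\le5/8$. The function $\chi$ increases up to $(\sqrt5-1)/2$, where it is less than $0.0902$, and then decreases to $\chi(5/8)>0.0901$.

The new matrix error is $\operatorname{diag}(0,E)-D$. With $p=\|D_{22}\|_F$,
$$\varepsilon_{n+1}^2\le D_{11}^2+2\|D_{21}\|^2+(\|E\|_F+p)^2 .$$
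So (3.5) and (3.6) imply $d_{n+1}\le\Psi_C(\xi e,u)$. Since $h_{n+1}=au$, Lemma 3.2 gives (iii) for $n+1$. This proves the Claim.

It follows that $\sum\|s_n\|\le r$, so $x_n$ converges to some $x^*\in\overline{B_r(x_0)}$. The bound $\varepsilon_n\le5/8$ implies
$$\tfrac8{13}J_n\preceq A_n\preceq\tfrac83J_n .\tag{3.7}$$
Thus the $A_n$ are bounded, $F(x_n)=-A_ns_n\to0$, and $F(x^*)=0$. For $j>n$, up to termination, (3.3) and (3.4) give
$$\|x_j-x_n\|\le t_j-t_n=v_jv_n\big(\tau(t_j)-\tau(t_n)\big)\le v_1S_n\le(5/8)^{n/2}\frac\beta{\sqrt{h_0}}\le3\beta(4/5)^n .$$
This proves the error bound.

Finally, let $\omega(t)=\int_0^tL(1-\gamma\theta)^{-3}d\theta$. Then $\|I-F'(x)\|_F\le\delta+\omega(\|x-x_0\|)$, and
$$m:=1-\delta-\omega(r)=(1-\delta)\Big(1-\frac{2L\beta}{(1-\delta-\gamma\beta)^2}\Big)\ge0 .\tag{3.8}$$
So $F'$ is positive definite in the open ball, and $f$ is strictly convex on the closed ball. This proves the uniqueness statements. $\square$

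By Theorem 2.1, the convergence can be merely linear when (3.1) is an equality. Otherwise it is superlinear. The bound below has the same form as that of [9], but it holds in the whole range $m>0$.

**Theorem 3.3.** *Assume the hypotheses of Theorem 3.1 with strict inequality in (3.1), and define $m>0$ by (3.8) with the given $L$. Then the iteration converges q-superlinearly, and*
$$\|x_n-x^*\|\le\frac{3\beta}m\Big(\frac{9(1-m)}{m\,n}\Big)^{n/2},\qquad n\ge1 .$$

**Proof.** On the ball, $mI\preceq F'\preceq2I$. By (3.7), $\frac{8m}{13}I\preceq A_n\preceq\frac{16}3I$. The polygon through the iterates has length at most $r$, so the total variation of $F'$ along it is at most $\omega(r)$. The $J_n$ are means of $F'$ over consecutive edges. Hence, with $J_{-1}=I$,
$$\sum_{n\ge0}\|J_n-J_{n-1}\|_F\le\delta+\omega(r)=1-m .$$

Let $e_{-1}=0$ and $e_n=\sqrt{(\varepsilon_n^2-a_n^2)/(1-a_n^2)}$. Lemma 1.2(ii) gives $\varepsilon_n\le e_{n-1}+\frac{13}{8m}\|J_n-J_{n-1}\|_F$. Since $\varepsilon_n\le5/8$,
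$$\varepsilon_n^2\le e_{n-1}^2+\frac{65}{32m}\|J_n-J_{n-1}\|_F,\qquad e_n^2\le\varepsilon_n^2-\frac{39}{64}a_n^2 .$$
Summing these inequalities gives $\sum a_n^2\le10(1-m)/(3m)$.

By Lemma 1.2(i), $\lambda_{n+1}^2\le\frac83a_n^2\lambda_n^2$. The inequality of the arithmetic and geometric means now gives
$$\lambda_n\le\beta\Big(\frac{80(1-m)}{9mn}\Big)^{n/2}.$$
The stated bound follows from $m\|x_n-x^*\|\le\|F(x_n)\|\le3\lambda_n$. If the iteration does not terminate, then $\lambda_{n+1}/\lambda_n\to0$, while $\lambda_n/\|x_n-x^*\|$ stays between two positive constants. This is q-superlinear convergence. $\square$

### 3.1. Appendix

This appendix proves Lemma 3.2.

**Case (i).** By monotonicity we may increase $h$ to at least $1/9$, and then increase $d$ to $(1-\sqrt h)^2$. Dropping the constraint on $p$ gives
$$\Psi_{17/7}(e,u)\le\Phi:=\sqrt{u^2+1.7e^2}.$$
Put $h_+=au$ and
$$X=\sqrt a,\qquad Y=\sqrt d\in[\tfrac12,\tfrac23],\qquad Q=\sqrt u=\frac{1-Y}{1-X^2},\qquad P=1-\sqrt{h_+}=1-XQ .$$
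Then $\sqrt{h_+}\le X/(1+X)<1/2$, and
$$P-Q=\frac{Y-X}{1-X}\ge0,\qquad P+Q=1+\frac{1-Y}{1+X}\ge\frac65,$$
$$e^2=(P-Q)\Gamma,\qquad\Gamma=\frac{(Y+X)(Y^2+X^2)}{(1+X)(1+X^2)} .$$
The function $\Gamma$ increases in $X$ and $Y$, so $1.7\Gamma\le1.7\cdot\frac{32}{65}<0.837$. On the other hand,
$$P^4-Q^4\ge\tfrac12(P-Q)(P+Q)^3\ge0.864(P-Q).$$
Therefore $\Phi^2=Q^4+1.7\Gamma(P-Q)\le P^4$, which says that $\sqrt\Phi+\sqrt{h_+}\le1$. It remains to prove
$$\Phi\le\max\{\tfrac49,Z\},\qquad Z=\tfrac58-\tfrac53h_+>0 .\tag{3.9}$$
The two bounds coincide when $h_+=13/120$.

Fix $a$. Then $h$ ranges over $[\frac19,\bar h]$, where $\bar h=\min\{\frac14,(1-X)^2\}$. Both $\Phi^2$ and $\Phi^2-Z^2$ are convex in $h$, because $(1-\sqrt h)^4$ is convex and $5a/3<1$. We verify three facts.

*(a) If $h=\bar h$, then $\Phi\le4/9$.*

For $a\ge1/4$ we have $e=0$ and $\Phi=(1+X)^{-2}\le4/9$. For $a<1/4$,
$$\Phi^2\le\frac1{16(1-a)^4}+1.82\Big(\frac1{16}-a^2\Big).$$
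The right side increases with $a$, since $a(1-a)^5\le5^5/6^6<1/14.56$. It equals $16/81$ at $a=1/4$.

*(b) If $h_+=13/120$, or if $h=1/9$ and $h_+\ge13/120$, then $\Phi\le4/9$.*

Here $P\le0.671$, and so $Q\ge0.529$. If $Q\le0.65$, then
$$\Phi^2\le Q^4+0.837(0.671-Q)<0.1975<16/81,$$
as one checks at the two endpoints of this convex function. This covers $h=1/9$, where $Q\le0.6$.

Suppose now that $Q>0.65$ and $h_+=13/120$. From $Q-h_+/Q=1-Y\le1/2$ and $XQ=\sqrt{h_+}$ we obtain $Q\le0.6634$, $Y\le0.517$ and $X\le0.507$. Hence $1.7\Gamma<0.49$, and
$$\Phi^2\le Q^4+0.49(0.671-Q)<0.1975 .$$

*(c) If $h=1/9$ and $h_+\le13/120$, then $\Phi\le Z$.*

Here $a<0.38$. On $[0,0.38]$ we have $1-\frac53a\ge0.945(1-a)^2$, so $Z+u\ge0.73$. We must prove $1.7e^2\le(Z-u)(Z+u)$, and it suffices that $\frac73e^2\le Z-u$. After multiplication by $1944(1-a)^2(1+a)$, this becomes
$$103-895a+2961a^2-3321a^3\ge0 .$$
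The cubic is decreasing, because its derivative has negative discriminant, and it exceeds $8$ at $a=0.38$.

Now let $h^*$ be the value of $h$ for which $h_+=13/120$. On the part of $[\frac19,\bar h]$ where $h\ge h^*$, facts (a) and (b) give $\Phi\le4/9$ at both ends. On the part where $h\le h^*$, we have $Z\ge4/9$, so facts (a)–(c) give $\Phi\le Z$ at both ends. Convexity proves (3.9).

**Cases (ii) and (iii).** Let $\kappa=C^{-1/2}$. We first show that, for $G,\tilde e\ge0$ and $0\le\eta\le\kappa$,
$$\tilde e^{\,2}\le(1-\eta^2)G^2+2(1-\kappa)(1+\eta)Gu\quad\Longrightarrow\quad\Psi_C(\tilde e,u)\le u+G .\tag{3.10}$$
Write $p=\kappa x$ with $0\le x\le u$, and define $H\ge G$ by $H^2+2Hx=G^2+2Gu$. Then
$$\begin{aligned}(H+(1-\kappa)x)^2&\ge(1-\eta^2)H^2+2(1-\kappa)(1+\eta)Hx\\&=(1+\eta)\big[(\kappa-\eta)H^2+(1-\kappa)(G^2+2Gu)\big]\ge\tilde e^{\,2}.\end{aligned}$$
Hence $u^2-x^2+(\tilde e+\kappa x)^2\le u^2-x^2+(H+x)^2=(u+G)^2$, which proves (3.10).

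We may increase $d$ so that $d+\frac53h=\frac58$. Put
$$U=\frac{d-a}{5/8-a}\in[0,1),\qquad u_1=\frac{3(5/8-a)}{5(1-a)^2}.$$
Then $u=(1-U)u_1$ and
$$e^2=\frac{25/64-a^2}{1-a^2}\,U^2+\frac{a(5/8-a)}{1-a^2}\,2U(1-U).$$
Maximizing over $a$ gives
$$\frac{a(5/8-a)}{(1-a)^2}\le\frac{25}{96},\qquad\text{and so}\qquad h_+=au\le au_1\le\frac5{32}.\tag{3.11}$$

Let $\theta=8/13$ if $5/13<a<2/5$, and $\theta=5/8$ otherwise. It suffices to prove that $d_+=\Psi_C(\xi e,u)$ satisfies
$$\frac{d_+}\theta+\frac{h_+}{1-\theta}\le1 .\tag{3.12}$$
For $\theta=5/8$, this is the definition of $\mathcal R_2$. For $\theta=8/13$, it implies $\sqrt{d_+}+\sqrt{h_+}\le1$, so the point lies in $\mathcal R_1$ if $d_+\le4/9$. If $d_+>4/9$, then $h_+<0.107$ and $d_++\frac53h_+\le\frac8{13}+\frac1{15}h_+<\frac58$.

Inequality (3.12) reads $d_+\le u+G$, where
$$G=U\theta+(1-U)G_1,\qquad G_1=\theta-u_1\Big(1+\frac{a\theta}{1-\theta}\Big).$$
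The quantity $(1-a)^2G_1$ equals $(13a-5)(5a-2)/40$ for $\theta=5/8$, and $\frac8{13}(\frac58-\frac85a)^2$ for $\theta=8/13$. So $G_1\ge0$. Substitute $G$ and $u$ in (3.10), and compare the coefficients of $U^2$ and $2U(1-U)$. It is then enough to find $\eta\in[0,\kappa]$ such that
$$\xi^2\,\frac{25/64-a^2}{1-a^2}\le(1-\eta^2)\theta^2,\tag{3.13}$$
$$\xi^2\,\frac{a(5/8-a)}{1-a^2}\le\theta(1+\eta)\big[(1-\eta)G_1+(1-\kappa)u_1\big].\tag{3.14}$$

In case (ii), $\kappa=2/3$, and we take $\eta=6a/5$. For $\theta=5/8$, (3.13) follows from
$$(1-\eta^2)(1-a^2)\ge1-2.44a^2\ge1-\tfrac{64}{25}a^2 .$$
For $\theta=8/13$, its left side is below $0.285$ and its right side is above $0.29$. In (3.14), drop $G_1$ and use $\theta\ge8/13$. It remains to check
$$\frac{a(1-a)}{1+a}\le\frac8{65}\Big(1+\frac65a\Big),\qquad\text{that is,}\qquad373a^2-237a+40\ge0 .$$
This quadratic has negative discriminant.

In case (iii), $\kappa=\sqrt a$ and $\theta=5/8$, and we take $\eta=1/2$. The left side of (3.13) is below $0.25$ and its right side is above $0.29$. By (3.11), $G_1+u_1=\frac58-\frac53au_1\ge\frac{35}{96}$. So the right side of (3.14) is at least $0.34(1-\sqrt a)$. Its left side is
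$$\xi^2\,\frac{a(5/8-a)}{(1-a)^2}\,\frac{1+\sqrt a}{1+a}\,(1-\sqrt a)\le1.01^2\cdot\frac{25}{96}\cdot\frac{1+\sqrt2}2\,(1-\sqrt a)<0.33(1-\sqrt a).$$
This completes the proof of Lemma 3.2. $\square$

## 4. The conditions of Kantorovich and Smale

In this section $F'(x_0)$ is positive definite and $A_0=F'(x_0)$. Thus $\delta=0$, all norms are those induced by the initial Hessian, and $\|F(x_0)\|$ is the length of the Newton step.

The first result has the one-constant form of the Newton–Kantorovich theorem in [2], which served as the model for [1]. It also has the scaling $1/r$ that Lui and Nataj report being unable to obtain for BFGS.

**Theorem 4.1.** *Suppose that, for some $r>0$, $\overline{B_r(x_0)}\subset\Omega$ and*
$$\|F(x_0)\|\le\frac r2,\qquad\|F''(x)\|_F\le\frac1r\quad\text{on }\overline{B_r(x_0)} .$$
*Then the conclusions of Theorem 3.1 hold with $\beta=r/2$. The convergence is q-superlinear if $\|F(x_0)\|<r/2$. The constant $1/2$ cannot be increased in any dimension.*

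**Proof.** Apply Theorem 3.1 with $\gamma=0$, $L=1/r$ and $\beta=r/2$. If $0<\|F(x_0)\|<r/2$, apply Theorem 3.3 with $\beta=\|F(x_0)\|$. Optimality follows from Theorem 2.1. $\square$

The second result uses derivatives at $x_0$ alone. It answers the question of [1] for BFGS, with the Frobenius version of Smale's invariant.

**Theorem 4.2.** *Let $f$ be real analytic in $\Omega$, and let $\beta,\gamma>0$ satisfy*
$$\|F(x_0)\|\le\beta,\qquad\Big\|\frac{F^{(j)}(x_0)}{j!}\Big\|_F\le\gamma^{j-1}\quad(j\ge2),\qquad\alpha:=\beta\gamma\le3-2\sqrt2 .$$
*Suppose that $\overline{B_r(x_0)}\subset\Omega$ for $r=2\beta/(1+\alpha)$. Then the conclusions of Theorem 3.1 hold. If $\alpha<3-2\sqrt2$, then so do those of Theorem 3.3, with*
$$m=\frac{1-6\alpha+\alpha^2}{(1-\alpha)^2}.$$
*The constant $3-2\sqrt2$ cannot be increased in any dimension.*

**Proof.** Since $\gamma r<1$, the Taylor series at $x_0$ converges on the ball, and by analyticity it represents $F$ there. For $t=\|x-x_0\|\le r$,
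$$\|F''(x)\|_F\le\sum_{j\ge2}j(j-1)\gamma^{j-1}t^{j-2}=\frac{2\gamma}{(1-\gamma t)^3}.$$
With $L=2\gamma$, condition (3.1) becomes $\alpha+2\sqrt\alpha\le1$, which is $\alpha\le3-2\sqrt2$. The function $\varphi$ with $\delta=0$ and $L=2\gamma$ satisfies the derivative bounds. By Theorem 2.1, it has no zero for larger $\alpha$. $\square$

## 5. Conclusion

When the higher derivatives are measured in the Frobenius norm, BFGS started from a positive definite exact Hessian has the same Kantorovich and Smale constants as Newton's method. After the first Hessian it needs only gradients, and it needs no line search. The rates obtained are independent of the dimension. They are linear at the threshold and superlinear below it, but they are not the quadratic rate in Smale's definition of an approximate zero.

Three questions are left open. The first is whether Theorems 4.1 and 4.2 remain true with operator norms; our proofs of Lemmas 1.2 and 1.3 use the Frobenius norm in an essential way. The second is whether Broyden's method attains the same constants under Frobenius-norm assumptions. Our argument does not apply to it, because its update is not invariant under changes of variables. The third is whether the restriction $\delta\le(1-\gamma\beta)/3$ in Theorem 3.1 can be removed.
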